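\documentclass[11pt, a4paper]{article}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HN}{\mathcal{N}_h}
\newcommand{\Nuc}{\mathcal{N}}
\newcommand{\HV}{\mathcal{V}_h}
\newcommand{\LC}{\mathrm{C}_l}
\newcommand{\HC}{\mathrm{C}_h}
\DeclareMathOperator{\excess}{excess}
\DeclareMathOperator{\sign}{sign}

\title{Nucleolus versus Happy~Nucleolus:\\ Distance, Complexity, and Vehicle~Capacity}
\author{Claude}
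\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nucleolus and the happy nucleolus of a cost game optimize the same objective for two total values, which differ by the cost of stability $\Delta$. Ebert and Ellerbrock asked how far apart the two allocations can be in monotone and subadditive games, and how their complexities are related. We answer both questions.

For vehicle routing games of capacity two, and also for weighted matching games, the two shares of a player differ by at most $\Delta/3$. For metric instances of capacity two, they are also within a factor of $2$. Both constants are best possible. With capacity three and $n$ players, the difference can be $2^{\Omega(n)}\Delta$ even in the Euclidean plane, and in general metrics a player can pay nothing under one concept and a constant fraction of the total cost under the other. Over all monotone and subadditive games, the worst-case difference is $n^{(1/2+o(1))n}\Delta$. The lower bounds for capacity three and for general subadditive games hold for arbitrary selections from the least core and the happy core.

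On the computational side, the happy nucleolus of any game is a restriction of the nucleolus of a game with $O(n^2)$ additional players. For monotone and subadditive games given by a cost oracle, computing one concept is polynomially equivalent to computing the other. Nevertheless, there is a class of vehicle routing games with a weight constraint on which the nucleolus is the equal split and the happy nucleolus is NP-hard to compute.
\end{abstract}

\section{Introduction}

We compare two ways of sharing costs in a cooperative game whose core may be empty.

\begin{definition}[Cooperative game]
A \emph{game} $(P,c)$ consists of a set $P$ of $n\geq1$ \emph{players} and a cost $c(S)\in\bR$ for every \emph{coalition} $S\subseteq P$, where $c(\emptyset)=0$. It is \emph{monotone} if $S\subseteq T$ implies $c(S)\leq c(T)$. It is \emph{subadditive} if $c(S\cup T)\leq c(S)+c(T)$ whenever $S$ and $T$ are disjoint.
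\end{definition}

For an \emph{allocation} $y\in\bR^P$, let $y(S)\coloneqq\sum_{p\in S}y_p$ and $\excess(S,y)\coloneqq c(S)-y(S)$. We call $y$ \emph{happy} if no excess is negative, and denote the largest total $y(P)$ of a happy allocation by $\HV$. The \emph{cost of stability} \cite{bachrach} is
\[
\Delta\ \coloneqq\ c(P)-\HV\ \geq\ 0\enspace.
\]

\begin{definition}[Nucleolus \cite{schmeidler}, happy nucleolus \cite{blauth}]
For $V\in\bR$, let $\Nuc^V$ be the unique allocation of total $V$ whose list of all $2^n$ excesses, sorted non-decreasingly, is lexicographically largest. The \emph{nucleolus} is $\Nuc\coloneqq\Nuc^{c(P)}$, and the \emph{happy nucleolus} is $\HN\coloneqq\Nuc^{\HV}$.
\end{definition}

The nucleolus belongs to the \emph{least core} $\LC$, the set of allocations of total $c(P)$ that maximize the minimum excess. The happy nucleolus belongs to the \emph{happy core} $\HC$, the set of happy allocations of total $\HV$.

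\begin{definition}[Vehicle routing game]
We are given a complete graph on $P$ and a \emph{depot} $o$, edge weights $w\geq0$, and a family of coalitions called \emph{tours}. The cost $c(S)$ is the minimum weight of a set of closed walks from $o$ that together visit $S$, where the players on each walk lie in a common tour. The game has \emph{capacity} $k$ if the tours are the sets of at most $k$ players. It is \emph{metric} if $w$ satisfies the triangle inequality.
\end{definition}

Vehicle routing games are special \emph{set covering games}, in which $c(S)$ is the minimum cost of covering $S$ by given sets with nonnegative costs. All these games are monotone and subadditive.

\subsection{Related Work and Our Results}

Megiddo \cite{megiddo} found that an entry of $\Nuc^V$ can decrease when $V$ increases, and Hokari \cite{hokari} showed the same for convex games. Meir, Rosenschein and Malizia \cite{meir} conjectured that $\HN\leq\Nuc$ holds player-wise all the same. Ebert and Ellerbrock \cite{ee25} refuted this with a set covering game in which $\HN(p)-\Nuc(p)=\Delta/15$ for some player $p$. They raised two questions about monotone and subadditive games \cite[Section~5]{ee25}:
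\begin{enumerate}
\item Is there an instance-independent additive or multiplicative bound on the player-wise difference between $\Nuc$ and $\HN$?
\item Is $\Nuc$ at least as hard to compute as $\HN$, or are there such games for which $\Nuc$ is easy and $\HN$ is NP-hard?
\end{enumerate}

The comparisons we know of relate $\Delta$ to the optimum \emph{value} of the least core problem \cite{meir,besson} and do not bound individual shares. Exponential sensitivity of the nucleolus to perturbations of coalition values is, to our knowledge, due to \cite{ee26}. In the first question, however, the game stays fixed and only the allocated total changes. Since $\Nuc=\HN$ if and only if $\Delta=0$, we measure additive differences in units of $\Delta$. We obtain the following answer.
\begin{itemize}
\item For set covering games with sets of size at most two, which include vehicle routing games of capacity two, and for weighted matching games, $|\Nuc(p)-\HN(p)|\leq\Delta/3$ (Theorem~\ref{thm:third}). For metric vehicle routing games of capacity two, the shares are also within a factor of $2$ (Theorem~\ref{thm:factor}). Both bounds are attained.
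\item For capacity three, the difference can be $2^{n/3-O(1)}\Delta$ in the Euclidean plane (Theorem~\ref{thm:plane}). In general metrics, either share can be $0$ while the other is at least $c(P)/260$, although $\Delta/c(P)$ is exponentially small (Theorem~\ref{thm:metric}).
\item Over all monotone and subadditive games, the worst-case difference is $n^{(1/2+o(1))n}\Delta$ (Theorem~\ref{thm:general}).
\end{itemize}
In the examples for the last two items, the relevant shares are constant on $\LC$ and constant on $\HC$. So the gap cannot be avoided by selecting other points from these sets.

Concerning the second question, Blauth et al.\ \cite{blauth} showed that $\HN$ can be computed in polynomial time for explicitly given set covering games, where $\Nuc$ is NP-hard. The example of the opposite behavior in \cite{ee25} is not subadditive. We show that both alternatives in the question occur. On the class of all monotone and subadditive games with a cost oracle, the two problems are polynomially equivalent (Corollary~\ref{cor:equiv}). On a subclass of bin packing games, $\Nuc$ is the equal split and $\HN$ is NP-hard (Theorem~\ref{thm:hard}).

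Sections~\ref{sec:path} and~\ref{sec:two} contain the upper bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:complexity} the computational results.

\section{The Nucleolus as a Function of the Total Value}
\label{sec:path}

Our upper bounds follow $\Nuc^V$ while $V$ grows from $\HV$ to $c(P)$. We use Kohlberg's criterion in the following form.

\begin{theorem}[Kohlberg \cite{kohlberg}, Sobolev \cite{sobolev}]\label{thm:kohlberg}
An allocation $y$ equals $\Nuc^{y(P)}$ if and only if the following holds for every $u\in\bR^P\setminus\{0\}$ with $u(P)=0$: among the coalitions $S$ with $u(S)\neq0$, the minimum excess is attained both by one with $u(S)>0$ and by one with $u(S)<0$.
\end{theorem}

\begin{proof}
Coalitions with $u(S)=0$ can be ignored when comparing $y$ and $y+\delta u$. If the minimum over the others is attained with only one sign, then a small $\delta$ of the opposite sign improves $y$. If it is attained with $u(S)>0$, then $y+u$ is worse than $y$.
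\end{proof}

We call a coalition \emph{tight} if it has minimum excess. For $y=\Nuc^V$, Theorem~\ref{thm:kohlberg} and Stiemke's lemma show that the tight coalitions are \emph{balanced}: they form the support of a probability distribution under which all players have the same probability $\lambda$ of being in the coalition.

The next lemma is also classical, cf.\ \cite{kohlberg}.

\begin{lemma}\label{lem:pieces}
The map $V\mapsto\Nuc^V$ is continuous and affine on each of finitely many intervals covering $\bR$. For all but finitely many $V$, its value $y$ and its derivative $d$ satisfy $d(P)=1$ and
\begin{equation}\label{eq:ties}
\excess(S,y)=\excess(T,y)\quad\Longrightarrow\quad d(S)=d(T)\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\Nuc^V$. Consider the polyhedron of all $y'$ that satisfy $\excess(S,y')\leq\excess(T,y')$ whenever $y$ does. All its points satisfy the criterion of Theorem~\ref{thm:kohlberg}. Hence $y'\mapsto y'(P)$ is injective on the polyhedron, and $\Nuc^V$ is affine on the image, which is a closed interval. Only finitely many polyhedra arise, proving the first claim. On each interval, two excesses with different slopes agree at most once, which gives \eqref{eq:ties}.
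\end{proof}

We call the non-exceptional values in the open interval $(\HV,c(P))$ \emph{regular}. If $\|d\|_\infty\leq K$ at all regular values, then $\|\Nuc-\HN\|_\infty\leq K\Delta$. To bound $d$, we decompose it into sign-compatible integer vectors, as in the sensitivity theorems of Cook et al.\ \cite{cook}. The key fact is that none of these vectors has total $0$.

\begin{theorem}\label{thm:upper}
Every game with $n$ players satisfies $\|\Nuc-\HN\|_\infty\leq2^{1-n}n^{n/2}\Delta$.
\end{theorem}

\begin{proof}
We may assume $n\geq2$. Fix a regular value, and let $C$ be the cone of all $u\in\bR^P$ such that, for every coalition $S$, the number $u(S)$ is zero or has the sign of $d(S)$. The cone contains $d$ and lies in an orthant.

Let $u\in C\setminus\{0\}$. Then $u(P)\geq0$. If $u(P)=0$, Theorem~\ref{thm:kohlberg} gives two coalitions of equal excess on which $u$, and hence $d$, has opposite signs. This contradicts \eqref{eq:ties}, so $u(P)>0$.

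An extreme ray of $C$ is determined by $n-1$ linearly independent equations $u(S)=0$. By Cramer's rule, it has an integer generator whose entries are, up to sign, determinants of $0/1$ matrices of order $n-1$. Hadamard's bound for these determinants is $2^{1-n}n^{n/2}$. Write $d$ as a nonnegative combination of such generators. Each has total at least $1$ and $d(P)=1$, so the coefficients sum to at most $1$.
\end{proof}

\section{Instance-Independent Bounds for Capacity Two}
\label{sec:two}

\subsection{An Additive Bound}

\begin{definition}
A game $(P,c)$ is a \emph{pair game} if each $c(S)$ is the minimum of $\sum_{A\in\mathcal A}c(A)$ over all partitions $\mathcal A$ of $S$ into sets of size at most two.
\end{definition}

Pair games are subadditive. They include all set covering games with sets of size at most two, and hence all vehicle routing games of capacity two. They also include weighted matching games, where $-c(S)$ is the maximum weight of a matching in the subgraph induced by $S$.

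\begin{theorem}\label{thm:third}
Every pair game satisfies $|\Nuc(p)-\HN(p)|\leq\Delta/3$ for all $p\in P$.
\end{theorem}

Call two coalitions \emph{neighbors} if they differ in at most two players. The following lemma is the standard alternating path decomposition. Arguments of this kind are also used for computing the nucleolus of matching games \cite{kern,kpt}.

\begin{lemma}\label{lem:exchange}
For any coalitions $S^*$ and $S$ of a pair game, there are neighbors $T_1,\dots,T_k$ of $S^*$ with
\[
\sum_{i=1}^k(\one_{T_i}-\one_{S^*})=\one_S-\one_{S^*}
\qquad\text{and}\qquad
\sum_{i=1}^k\big(c(T_i)-c(S^*)\big)\leq c(S)-c(S^*)\enspace.
\]
In particular, if $S^*$ is tight for $y$, then $\excess(T_i,y)\leq\excess(S,y)$ for all $i$.
\end{lemma}

\begin{proof}
Take optimum partitions of $S^*$ and $S$. Their pairs form a multigraph on $S^*\cup S$ of maximum degree at most two, in which the players of the symmetric difference have degree at most one. Thus, each connected component $K_i$ contains at most two such players, and $T_i\coloneqq(S^*\setminus K_i)\cup(S\cap K_i)$ is a neighbor of $S^*$. We can partition $T_i$ using the parts of $S$ inside $K_i$ and the parts of $S^*$ outside $K_i$. Summing the resulting bounds on $c(T_i)-c(S^*)$ gives the inequality. For the last claim, the nonnegative numbers $\excess(T_i,y)-\excess(S^*,y)$ sum to at most $\excess(S,y)-\excess(S^*,y)$.
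\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Fix a regular value with allocation $y$ and derivative $d$, a tight coalition $S^*$, and a balancing distribution with common probability $\lambda$. We show $\|d\|_\infty\leq\frac13$ in three steps.

\emph{Step 1: We have $\frac12<\lambda<1$.}
As $\HV<y(P)<c(P)$, the minimum excess is negative and $P$ is not tight. Hence $\lambda<1$. An optimum partition of $S^*$ has a part $A$ of negative excess. Every tight coalition meets $A$, since otherwise adding $A$ would decrease its excess. As $\lambda<1$, this forces $|A|=2$. The random tight coalition always contains a player of $A$, and with positive probability it equals $S^*$ and contains both. So $2\lambda>1$.

\emph{Step 2: Vectors that are sign-compatible with $d$ have positive total.}
Let $C$ be the cone of all $u\in\bR^P$ such that, for every neighbor $T$ of $S^*$, the number $u(T)-u(S^*)$ is zero or has the sign of $d(T)-d(S^*)$. The cone contains $d$ and lies in an orthant.

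Let $u\in C\setminus\{0\}$. By \eqref{eq:ties}, $u(T)=u(S^*)$ for all tight neighbors $T$ of $S^*$. Lemma~\ref{lem:exchange} extends this to all tight coalitions. Taking expectations yields
\begin{equation}\label{eq:lambda}
u(S^*)\ =\ \lambda\cdot u(P)\enspace.
\end{equation}
Suppose that $u(P)=0$, so $u(S^*)=0$. Theorem~\ref{thm:kohlberg} gives coalitions with $u(S^+)>0>u(S^-)$, both of minimum excess among those on which $u$ is nonzero. By Lemma~\ref{lem:exchange}, we can replace them by neighbors $T^+$ and $T^-$ of $S^*$ with the same properties. Then $d(T^+)>d(S^*)>d(T^-)$, contradicting \eqref{eq:ties}. If $u(P)<0$, then $u-u(P)d$ is a nonzero vector in $C$ of total $0$, which we just excluded. Hence $u(P)>0$.

\emph{Step 3: Decomposing $d$ into level sets.}
For $0\leq\tau<\|d\|_\infty$, let $u^\tau_p\coloneqq\sign(d_p)$ if $|d_p|>\tau$, and $u^\tau_p\coloneqq0$ otherwise. This nonzero vector results from applying an odd non-decreasing function to each entry of $d$. Therefore, $u^\tau_p$ and $u^\tau_p\pm u^\tau_q$ are zero or have the signs of $d_p$ and $d_p\pm d_q$, respectively. So $u^\tau\in C$.

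By Step~2, $u^\tau(P)$ is a positive integer, and by \eqref{eq:lambda}, $\lambda\cdot u^\tau(P)$ is an integer as well. Step~1 now implies $u^\tau(P)\geq3$, and we conclude
\[
1\ =\ d(P)\ =\ \int_0^{\|d\|_\infty}u^\tau(P)\,\mathrm d\tau\ \geq\ 3\,\|d\|_\infty\enspace.\qedhere
\]
\end{proof}

\subsection{A Multiplicative Bound}

\begin{theorem}\label{thm:factor}
In a metric vehicle routing game of capacity two, both $\Nuc(p)$ and $\HN(p)$ lie between $w(o,p)$ and $2w(o,p)$ for every player $p$. In particular, each is at most twice the other.
\end{theorem}

\begin{proof}
Let $y\in\{\Nuc,\HN\}$ and $\rho_p\coloneqq w(o,p)$. Since $\excess(P,y)\geq0=\excess(\emptyset,y)$, the coalition $P$ is not the only tight one. Since $y(P)\geq\HV$, neither is $\emptyset$. Thus $0<\lambda<1$. If $y_p>2\rho_p=c(\{p\})$, every tight coalition would contain $p$, contradicting $\lambda<1$.

Suppose that $y_p<\rho_p$, and take an optimum partition of a tight coalition containing $p$. The part containing $p$ has nonpositive excess, as otherwise we could remove it and decrease the excess. So it is a pair $\{p,q\}$ with $y_p+y_q\geq\rho_p+w(p,q)+\rho_q$, and hence
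\[
y_q-y_p\ >\ w(p,q)+\rho_q-\rho_p\enspace.
\]
By the triangle inequality, replacing $p$ by $q$ in a tour of at most two players increases its cost by at most the right-hand side. Therefore, in any coalition that contains $p$ but not $q$, this replacement strictly decreases the excess. This contradicts Theorem~\ref{thm:kohlberg} for $u=\one_{\{p\}}-\one_{\{q\}}$.
\end{proof}

\begin{remark}[Tightness]
On a line with the depot at $0$, place three players at $-1$ and five at $2$. With capacity two, $\HN$ charges $1$ on the left and $2$ on the right, so $\Delta=16-13=3$. By symmetry, $\Nuc$ charges $2+5\delta$ on the left and $2-3\delta$ on the right for some $\delta$. For $\delta=0$, the minimum excess is $-2$. The three left players have excess $-2-15\delta$, while two left and four right players have excess $-2+2\delta$. Hence $\delta=0$, and each left player satisfies $\Nuc(p)=\HN(p)+\Delta/3=2\HN(p)$.
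\end{remark}

\section{Lower Bounds from Capacity Three Onwards}
\label{sec:lower}

Our three constructions share one mechanism. Each of three special players must pay $\Delta/4$ more in the least core than in the happy core. A system of tours with prescribed total shares then amplifies this change.

\subsection{A Certificate for Both Cores}

It is convenient to work with savings. Consider a family of tours that includes all singletons, \emph{savings} $\sigma(T)\geq0$ for each tour $T$, and \emph{base costs} $s\in\bR^P$. Let $v(S)$ be the maximum total savings of a partition of $S$ into tours. Then $c(S)\coloneqq s(S)-v(S)$ is subadditive. The \emph{slack} of a tour $T$ under $x\in\bR^P$ is $x(T)-\sigma(T)$. Thus, $\excess(S,s-x)$ is the minimum total slack of a partition of $S$.

Fix $\eta>0$, a set $E$ of three players whose singletons have savings $0$, and vectors $x^0,x^1\in\bR^P$ with $x^t_e=(4-t)\eta$ for $e\in E$. Throughout this section, $t$ ranges over $\{0,1\}$.

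\begin{definition}
A tour $T$ is \emph{rigid} if either $|T\cap E|\geq2$ and its slack under $x^t$ is $-3\eta t$ for both $t$, or $T\cap E=\emptyset$ and its slack is $0$ for both $t$. A \emph{rigid partition} is a partition of $P\setminus\{e\}$ into rigid tours, for some $e\in E$.
\end{definition}

\begin{lemma}\label{lem:certificate}
Suppose that
\begin{itemize}
\item[(a)] every tour that is not rigid has nonnegative slack under $x^0$ and $x^1$,
\item[(b)] $E$ is a rigid tour, and $P\setminus\{e\}$ has a rigid partition for every $e\in E$,
\item[(c)] every partition of $P$ into tours has total slack at least $4\eta$ under $x^0$ or at least $0$ under $x^1$.
\end{itemize}
Then $\Delta=4\eta$. Moreover, let $s-x\in\HC$ and $t=0$, or let $s-x\in\LC$ and $t=1$. Then $u\coloneqq x-x^t$ satisfies $u_e=0$ for all $e\in E$, and $u(T)=0$ for every tour $T$ of every rigid partition.
\end{lemma}

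\begin{proof}
Exactly one tour of a rigid partition meets $E$, so its total slack is $-3\eta t$. Adding the missing singleton gives a partition of $P$ with total slack $4\eta(1-t)$. Hence $x^0(P)-x^1(P)=4\eta$, the two alternatives in (c) are equivalent, and $s-x^1$ has total $c(P)$.

Two disjoint tours cannot both contain two players of $E$. By (a), all excesses under $s-x^t$ are therefore at least $-3\eta t$. In particular, $s-x^0$ is happy. By the definitions of $\HC$ and $\LC$, we have $u(P)\leq0$, and all excesses under $s-x$ are at least $-3\eta t$. So $u(S)\geq0$ whenever $S$ has a partition of total slack $-3\eta t$ under $x^t$.

For $S=P\setminus\{e\}$ and $S=E$, this gives $u_e\leq u(P)\leq0\leq u(E)$ for all $e\in E$. Thus $u_e=0$ and $u(P)=0$. For $t=0$, the latter shows $\Delta=4\eta$. Finally, $u(T)\geq0$ for every rigid tour $T$, by taking $S=T$ if $T$ meets $E$ and $S=E\cup T$ otherwise. Over a rigid partition, these numbers sum to $0$, so they all vanish.
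\end{proof}

A metric vehicle routing game of capacity three has the above form with $s_p=2w(o,p)$. Following Clarke and Wright \cite{clarke}, a pair saves $\sigma(a,b)\coloneqq w(o,a)+w(o,b)-w(a,b)$. A triple visited in the order $a,b,a'$ saves $\sigma(a,b)+\sigma(a',b)$, and the best order counts. For distinct players $a,b$, let
\[
g^t(a,b)\ \coloneqq\ x^t_a+\tfrac12x^t_b-\sigma(a,b)\enspace.
\]
The order $a,b,a'$ has slack $g^t(a,b)+g^t(a',b)$, and the pair $\{a,b\}$ has slack $g^t(a,b)+\frac12x^t_b$. Note that
\begin{equation}\label{eq:reverse}
g^t(b,a)\ =\ g^t(a,b)+\tfrac12\big(x^t_b-x^t_a\big)\enspace.
\end{equation}

Our instances contain disjoint \emph{rings} $L_i=\{\ell_{i,0},\ell_{i,1},\ell_{i,2}\}$ for $i=0,1,\dots$, with $E=L_0$. Some ordered pairs of players are called \emph{arcs}: all pairs within $L_0$, the pairs $(\ell_{i-1,j},\ell_{i,j'})$ with $j\neq j'$, and possibly further pairs that avoid $L_0\cup L_1$. See Figure~\ref{fig:rings}. Let
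\[
T_{i,j}\ \coloneqq\ \big(L_{i-1}\setminus\{\ell_{i-1,j}\}\big)\cup\{\ell_{i,j}\}\enspace.
\]
For fixed $j$, the tours $T_{1,j},\dots,T_{r,j}$ partition $L_0\cup\dots\cup L_r$ except for $\ell_{0,j}$ and two players of $L_r$.

\begin{lemma}\label{lem:rings}
Suppose that for both $t$, we have $x^t\geq0$, $x^t\geq3\eta$ on $L_1$, and
\begin{itemize}
\item[(i)] $g^t(a,b)=-\frac32\eta t$ on arcs with $a\in L_0$, and $g^t(a,b)=0$ on all other arcs,
\item[(ii)] $g^t(a,b)\geq0$ on all non-arcs, and $g^t(a,b)\geq\frac32\eta$ on non-arcs with $b\in L_0\cup L_1$.
\end{itemize}
Then any two arcs $(a,b)$ and $(a',b)$ form a rigid tour, and all other tours have nonnegative slack under $x^0$ and $x^1$. Under $x^0$, a pair $\{a,b\}$ has slack at least $\frac12\max\{x^0_a,x^0_b\}$.
\end{lemma}

\begin{proof}
An arc starts in $L_0$ if and only if it ends in $L_0\cup L_1$. If $g^t(a,b)<0$, then $(a,b)$ is such an arc. In this case $\frac12x^t_b\geq\frac32\eta$, and $g^t(a',b)\geq\frac32\eta$ unless $(a',b)$ is also an arc starting in $L_0$. So negative slack occurs only for two arcs from $L_0$ with a common end, where the slack is $-3\eta t$. Any other two arcs with a common end avoid $L_0$ and have slack $0$. The last claim follows from $g^0\geq0$.
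\end{proof}

\subsection{An Exponential Gap in the Euclidean Plane}

\begin{theorem}\label{thm:plane}
For every $r\geq1$, there is a vehicle routing game of capacity three in the Euclidean plane with $3r+7$ players and $\Delta>0$, containing players $p_1,\dots,p_r$ with
\[
\Nuc(p_i)-\HN(p_i)\ =\ (-2)^{i-1}\cdot\frac\Delta4\qquad\text{for }i=1,\dots,r\enspace.
\]
The same holds if $\Nuc$ and $\HN$ are replaced by arbitrary points of $\LC$ and $\HC$, respectively.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.62, thick, >=stealth]
\node[fill,inner sep=2pt] at (0,0) {};
\foreach \x in {0,1,2}{
  \node[circle,fill=red!80!black,scale=.45] (a\x) at ({90+120*\x}:.65) {};
  \node[circle,fill=blue!70!black,scale=.45] (b\x) at ({270+120*\x}:1.9) {};
  \node[circle,fill,scale=.45] (c\x) at ({90+120*\x}:5) {};
}
\foreach \x/\y in {0/1,0/2,1/0,1/2,2/0,2/1}{
  \draw[->,blue!70!black] (a\x) -- (b\y);
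  \draw[->] (b\x) -- (c\y);
}
\draw[red!80!black] (a0) -- (a1) -- (a2) -- (a0);
\end{tikzpicture}
\caption{The rings $L_0$ (red), $L_1$ (blue) and $L_2$ (black) around the depot, not to scale. The two arcs entering a player form a rigid tour.}
\label{fig:rings}
\end{figure}

\begin{proof}
Let $\eta\coloneqq(2-\sqrt3)/6$, so $0.0446<\eta<0.0447$. Let $R_0\coloneqq1$, and choose $R_1\in(4,5)$ with
\begin{equation}\label{eq:radius}
1+\tfrac57R_1-\sqrt{R_1^2-R_1+1}\ =\ 4\eta\enspace.
\end{equation}
This is possible because the left-hand side exceeds $0.25$ at $4$ and is negative at $5$. Let $R_i\coloneqq(8/3)^{i-1}R_1$ for $i\geq2$. In the complex plane, put the depot at $0$ and $\ell_{i,j}$ at $(-1)^iR_i\,\omega^j$, where $\omega$ is a primitive third root of unity. We first consider the rings $L_0,\dots,L_{r+1}$ and modify the last one afterwards. On $L_i$, let $x^t$ have the value
\[
\xi^t_0\coloneqq(4-t)\eta\enspace,\qquad
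\xi^t_i\coloneqq\tfrac47R_i-(-2)^{i-1}\eta t\quad(i\geq1)\enspace.
\]
Since $2^{i-1}\eta\leq\eta R_i/4$, we have $0.56R_i\leq\xi^t_i\leq0.59R_i$ for $i\geq1$. Also, $0.13\leq\xi_0^t\leq0.18$.

\emph{Arcs.} Two players of $L_i$ save $(2-\sqrt3)R_i=6\eta R_i$. An arc between consecutive rings spans an angle of $60^\circ$ at the depot. By \eqref{eq:radius}, an arc from $L_0$ to $L_1$ saves $4\eta+\frac27R_1$. An arc from $L_i$ to $L_{i+1}$ with $i\geq1$ has length $\frac73R_i$ and saves $\frac43R_i=\xi^t_i+\frac12\xi^t_{i+1}$. These values give condition~(i) of Lemma~\ref{lem:rings}.

\emph{Non-arcs.} Let $(a,b)$ be a non-arc with $a\in L_i$ and $b\in L_k$.
\begin{itemize}
\item If $k=i$, then $i\geq1$ and $g^t(a,b)\geq(0.84-0.27)R_i$.
\item If $k=i+1$, the depot lies between $a$ and $b$. So $\sigma(a,b)=0$ and $g^t(a,b)\geq0.13$.
\item If $k\geq i+2$, then $\sigma(a,b)\leq2R_i$ gives $g^t(a,b)\geq(0.13+0.28\cdot\frac{64}9-2)R_i\geq0.12$.
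\item If $k<i$, the preceding cases and (i) give $g^t(b,a)\geq-0.07$. By \eqref{eq:reverse}, $g^t(a,b)\geq-0.07+\frac12(0.56\cdot\frac83-0.59)R_k\geq0.38$.
\end{itemize}
All these bounds exceed $\frac32\eta$, so Lemma~\ref{lem:rings} applies.

\emph{The last ring.} Remove $L_{r+1}$, and put two new players, called \emph{twins}, at the position of $\ell_{r+1,0}$, and two more at the position of $\ell_{r+1,1}$. The game now has $3r+7$ players. Each new player gets the value $R_{r+1}+\frac14\xi^t_{r+1}\geq\xi^t_{r+1}$. So a tour with at most one player from each pair of twins has at least the slack of the corresponding old tour.

Two twins save $2R_{r+1}$, and their pair has slack $\frac12\xi^t_{r+1}$. The twins at $\ell_{r+1,j}$ together with a third player $a$ have slack
\[
x^t_a+\tfrac12\xi^t_{r+1}-\sigma(a,\ell_{r+1,j})\ \geq\ 0\enspace,
\]
with equality for $a=\ell_{r,j'}$ and $j'\neq j$. Thus, condition~(a) of Lemma~\ref{lem:certificate} holds. Any two players of $L_r$ can be assigned to the two pairs of twins so that two rigid tours result. Together with $T_{1,j},\dots,T_{r,j}$, this gives a rigid partition of $P\setminus\{\ell_{0,j}\}$ for each $j$, proving (b).

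Since $n\equiv1\pmod3$, every partition of $P$ into tours contains a singleton or two pairs. Under $x^0$, all slacks are nonnegative, singletons have slack at least $4\eta$, and pairs have slack at least $2\eta$. This proves (c).

By Lemma~\ref{lem:certificate}, $\Delta=4\eta$, and $u$ is zero on every player of $L_0$ and has total zero on every $T_{i,j}$ with $i\leq r$. By induction on $i$, it is zero on every player of $L_0,\dots,L_r$. For $p_i\in L_i$, the two shares therefore differ by $\xi^0_i-\xi^1_i=(-2)^{i-1}\eta$.
\end{proof}

\subsection{No Multiplicative Bound in Metric Instances}

In general metrics, a different ending of the rings makes one share vanish.

\begin{theorem}\label{thm:metric}
For every $r\geq3$, there is a metric vehicle routing game of capacity three with $3r+10$ players, $\Delta=4$, $c(P)\leq260\cdot2^r$, $\LC=\{\Nuc\}$ and $\HC=\{\HN\}$, in which some player $p$ satisfies
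\[
\big(\HN(p),\,\Nuc(p)\big)\ =\ \begin{cases}(0,\,2^r)&\text{if $r$ is even}\enspace,\\(2^r,\,0)&\text{if $r$ is odd}\enspace.\end{cases}
\]
\end{theorem}

\begin{proof}
Take the rings $L_0,\dots,L_r$, a set $A$ of four players, and three players $p,q,q'$. Add arcs from all players of $L_r\cup A$ to $q$ and $q'$, and from all players of $A$ to $p$. Let $\eta\coloneqq1$, $\xi^t_0\coloneqq4-t$, and $\xi^t_i\coloneqq10\cdot2^{i-1}-(-2)^{i-1}t$ for $i\geq1$. Let $x^t$ equal $\xi^t_i$ on $L_i$ and $\xi^t_{r+1}$ on $\{p,q,q'\}$. On $A$, let it equal $2^{r-1}t$ if $r$ is even and $2^{r-1}(1-t)$ if $r$ is odd. Then $x^1-x^0$ takes the same value on $A$ as on $L_r$.

Set $\sigma(a,b)=\sigma(b,a)\coloneqq x^0_a+\frac12x^0_b$ for each arc $(a,b)$, and let all other pairs save $0$. These savings are realized by
\[
w(o,a)\coloneqq\max_b\sigma(a,b)\enspace,\qquad w(a,b)\coloneqq w(o,a)+w(o,b)-\sigma(a,b)\enspace.
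\]
All triangle inequalities follow from $0\leq\sigma(a,b)\leq w(o,b)$. We have $w(o,a)\leq10\cdot2^i$ on $L_i$ and $w(o,a)\leq10\cdot2^r$ for the other seven players. Hence $c(P)\leq2\sum_aw(o,a)\leq260\cdot2^r$.

Condition~(i) of Lemma~\ref{lem:rings} holds by construction. Every arc $(a,b)$ that is not within $L_0$ has $x^t_b-x^t_a\geq6$, so $g^t(b,a)\geq\frac32$ by \eqref{eq:reverse}. The remaining non-arcs $(a,b)$ save nothing, so $g^t(a,b)\geq\frac12x^t_b$. This gives condition~(ii), and hence condition~(a) of Lemma~\ref{lem:certificate}.

For (b), take $T_{1,j},\dots,T_{r,j}$ and join the two remaining players of $L_r$ to one of $q,q'$. Split $A$ into two pairs, and join one pair to the other of $q,q'$ and the second pair to $p$. All choices give rigid partitions.

For (c), consider a partition of $P$. Suppose first that one of its tours lies within $A$. For odd $r$, the total slack under $x^0$ is then at least $2^{r-1}\geq4$. For even $r$, the total slack under $x^1$ is at least $2^{r-1}-3\geq0$. If no tour lies within $A$, then under $x^0$ its singletons have slack at least $4$ and its pairs have slack at least $2$. This suffices because $n\equiv1\pmod3$.

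Lemma~\ref{lem:certificate} yields $\Delta=4$, and $u=0$ on all rings as before. The different rigid partitions then give $u_q=u_{q'}=0$ and $u_a+u_{a'}=0$ for all distinct $a,a'\in A$. So $u=0$ on $A$, and finally $u_p=0$. Thus, $\HC=\{s-x^0\}$ and $\LC=\{s-x^1\}$. For $a\in A$, we have $w(o,p)=\sigma(a,p)=x^t_a+\frac12x^t_p$, so the share of $p$ is $2w(o,p)-x^t_p=2x^t_a$.
\end{proof}

\subsection{The Worst Case for Monotone and Subadditive Games}

Let $\chi(k)$ be the largest absolute value of an entry of $M^{-1}$, over all invertible $M\in\{0,1\}^{k\times k}$.

\begin{theorem}[Alon and V\~u \cite{alonvu}]\label{thm:alonvu}
We have $\chi(k)=k^{(1/2+o(1))k}$. \qed
\end{theorem}

\begin{theorem}\label{thm:general}
Let $f(n)$ be the supremum of $\|\Nuc-\HN\|_\infty/\Delta$ over all monotone and subadditive games with $n\geq5$ players and $\Delta>0$. Then
\[
\tfrac14\,\chi(n-4)\ \leq\ f(n)\ \leq\ 2^{1-n}n^{n/2}\enspace,
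\]
so $f(n)=n^{(1/2+o(1))n}$. The lower bound is achieved by games in which $\LC$ and $\HC$ are single points.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:alonvu}, only the first inequality remains. Let $k\coloneqq n-4$. Choose a $0/1$ matrix $M$ such that column $j$ of $M^{-1}$ has an entry of absolute value $\chi(k)$. Let $Z_i\subseteq\{1,\dots,k\}$ be the support of row $i$ of $M$. The players are $P\coloneqq E\cup\{0,1,\dots,k\}$. Define $d\in\bR^P$ to be $1$ on $E$ and column $j$ of $M^{-1}$ on $\{1,\dots,k\}$, and choose $d_0$ such that $d(P)=4$. Then $d(Z_j)=1$, and $d(Z_i)=0$ for $i\neq j$.

Let $\eta\coloneqq1$. Let $x^0$ be $4$ on $E$ and $4+\|d\|_\infty$ elsewhere, and let $x^1\coloneqq x^0-d\geq0$. For every $e\in E$, take as tours the sets $Z_i$ with $i\neq j$, the set $Z_j\cup(E\setminus\{e\})$, and the complements of these sets in $P\setminus\{e\}$. Also take $E$. Each of these tours $T$ gets savings $x^0(T)$. It is rigid, because $d(T)=3$ if $T$ meets $E$ and $d(T)=0$ otherwise. All remaining singletons are tours with savings $0$. The base costs $s_p\coloneqq v(P)$ make the game monotone.

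Conditions (a) and (b) of Lemma~\ref{lem:certificate} are immediate. A partition of $P$ into rigid tours would imply $d(P)=3$. So every partition of $P$ contains a singleton with savings $0$, whose slack under $x^0$ is at least $4$. This proves (c).

The lemma gives $\Delta=4$ and $u(Z_i)=0$ for all $i$. Since $M$ is invertible, $u=0$ on $\{1,\dots,k\}$, and then also $u_0=0$. Hence both cores are single points, and $\Nuc-\HN=d$.
\end{proof}

\section{Computational Relation Between the Two Concepts}
\label{sec:complexity}

\subsection{Every Happy Nucleolus Is Part of a Nucleolus}

We place a second, unrelated game next to $(P,c)$, chosen so that the nucleolus shifts exactly the amount $\Delta$ to the new players. The construction needs only an upper bound on $\Delta$. A disjoint component was also used by Aziz and Cs\'aji \cite{aziz}, to detect an empty core from the nucleon.

Let $Q$ be the edge set of the complete graph on $2n+1$ vertices. A \emph{star} is the set of all $2n$ edges at one vertex. For $U\geq0$ and $T\subseteq Q$, let
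\[
c_U(T)\ \coloneqq\ \begin{cases}U\cdot(|T|-1)&\text{if $T$ contains a star}\enspace,\\U\cdot|T|&\text{otherwise}\enspace.\end{cases}
\]
This game is monotone, and it is subadditive because any two stars intersect.

\begin{theorem}\label{thm:embed}
Let $(P,c)$ be any game and $U\geq\Delta$. Define $\hat c(S\cup T)\coloneqq c(S)+c_U(T)$ for $S\subseteq P$ and $T\subseteq Q$. Then the nucleolus of $(P\cup Q,\hat c)$, restricted to $P$, is the happy nucleolus of $(P,c)$.
\end{theorem}

\begin{proof}
Let $m\coloneqq|Q|=n(2n+1)$, and let $z\in\bR^Q$ have all entries equal to $U-(U-\Delta)/m$. Then $z(Q)=c_U(Q)+\Delta$. Under $z$, a subset of $Q$ without a star has nonnegative excess, and the minimum excess is attained by the stars and equals
\[
\mu\ \coloneqq\ \frac{2(U-\Delta)}{2n+1}-U\ \leq\ 0\enspace.
\]
So $(\HN,z)$ has total $\hat c(P\cup Q)$ and minimum excess $\mu$.

Let $(y,z')$ be the nucleolus of $\hat c$, and write $y(P)=\HV+\delta$. By symmetry, $z'=z-\frac\delta m\one_Q$. Let $-\varepsilon\leq0$ be the minimum excess of $y$ in $(P,c)$. The allocation $y-\varepsilon\one_P$ is happy, so $\delta\leq n\varepsilon$. The union of a tight coalition for $y$ and a star has excess $-\varepsilon+\mu+\frac{2\delta}{2n+1}$, which must be at least $\mu$. Together,
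\[
(2n+1)\varepsilon\ \leq\ 2\delta\ \leq\ 2n\varepsilon\enspace,
\]
so $\varepsilon=\delta=0$ and $y(P)=\HV$.

Now let $u\in\bR^P\setminus\{0\}$ with $u(P)=0$, and extend it by zeros to $Q$. If $S\cup T$ has minimum excess among the coalitions of $\hat c$ on which $u$ is nonzero, then $S$ has the same property in $(P,c)$. Hence $y$ inherits the criterion of Theorem~\ref{thm:kohlberg} from $(y,z')$, and $y=\HN$.
\end{proof}

\begin{cor}\label{cor:equiv}
On the class of monotone and subadditive games given by an oracle for their rational costs, computing the nucleolus and computing the happy nucleolus reduce to each other in polynomial time.
\end{cor}

\begin{proof}
Let $U\coloneqq c(P)$. The zero allocation is happy, so $U\geq\Delta$. The game $\hat c$ is monotone and subadditive, and can be evaluated in polynomial time using the oracle. Theorem~\ref{thm:embed} thus gives one reduction.

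Conversely, let $c'(S)\coloneqq c(S)+U|S|+U$ for $\emptyset\neq S\neq P$, and $c'(P)\coloneqq c(P)+Un$. This game is monotone and subadditive. By Theorem~\ref{thm:kohlberg}, its nucleolus is $\Nuc+U\one_P$. In $(P,c)$, all excesses of the equal split, and hence of $\Nuc$, are at least $-U$. So $\Nuc+U\one_P$ is happy for $c'$ and is also the happy nucleolus of $c'$.
\end{proof}

\subsection{An Easy Nucleolus with a Hard Happy Nucleolus}

The equivalence does not carry over to all subclasses. In a \emph{bin packing game}, each player has a size, and $c(S)$ is the number of bins of capacity $C$ needed for $S$. This is a vehicle routing game with a weight constraint in which all players share one location at distance $\frac12$ from the depot.

\begin{theorem}\label{thm:hard}
There is a class of bin packing games in which all coalition costs can be computed in polynomial time and $\Nuc\equiv3/n$, but computing $\HV$, and hence computing $\HN$, is NP-hard.
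\end{theorem}

\begin{proof}
Given an even number $k-2\geq8$ of positive integers, it is NP-hard to decide whether they can be split into two parts of equal sum and equal cardinality \cite{garey}. After adding their total to each of them, any two parts of equal sum have equal cardinality. Append two copies of minus half the new total, and scale down. We obtain rational numbers $b_1,\dots,b_k$ with $\sum_ib_i=0$ and $\sum_i|b_i|<1$. In a yes-instance, some $k/2$ of them sum to $0$. In a no-instance, no nonempty proper subset does.

Let $C\coloneqq2k-1$. The game has a set $B$ of $k$ players with sizes $2+b_i$, and a set $F$ of $k-5$ players of size $2$ and three players of size $3$. So $n=2k-2$, and the total sizes of $B$ and $F$ are $C+1$ and $C$.

\emph{Costs.} Each $P\setminus\{p\}$ fits into two bins. For $p\in B$, take $F$ and $B\setminus\{p\}$. For $p\in F$, move a player of $B$ with $b_i<0$ into the place of $p$. As $P$ does not fit into two bins, $c(P)=3$. Every other nonempty coalition costs $1$ if its size is at most $C$, and $2$ otherwise.

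\emph{Nucleolus.} A bin holds at most $k-1=n/2$ players. Under the equal split, coalitions of cost $1$ therefore have excess at least $-\frac12$, and the minimum excess is $\frac3n-1$. Any $y\in\LC$ thus satisfies $y(P\setminus\{p\})\leq3-\frac3n$, that is, $y_p\geq\frac3n$ for all $p$. So $\Nuc\equiv3/n$.

\emph{Happy nucleolus.} Charging every player its size divided by $C$ is happy and has total $2+\frac1C$. In a no-instance, no bin containing a player of $B$ is completely full. We can then slightly increase the share of such a player, so $\HV>2+\frac1C$.

In a yes-instance, $B$ splits into sets $B_1$ and $B_2$, each of total size $k$. The remaining space $k-1$ can be filled exactly from $F$ in two ways: with one player of size $3$ and $\frac{k-4}2$ of size $2$, or with three players of size $3$ and $\frac{k-10}2$ of size $2$. Let $\pi\coloneqq(k-1)/C\in[\frac13,\frac12]$. Choose a random filling, symmetrically among players of equal size, such that each player of size $3$ is used with probability $\pi$. The filling has size $\pi C$, so each player of size $2$ in $F$ is used with probability $\pi$ as well. Every happy $y$ therefore satisfies
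\[
y(B_1)+\pi\,y(F)\leq1\enspace,\qquad y(B_2)+\pi\,y(F)\leq1\enspace,\qquad y(F)\leq1\enspace.
\]
Adding these with weights $1$, $1$ and $1-2\pi=\frac1C$ gives $y(P)\leq2+\frac1C$. Hence $\HV=2+\frac1C$ exactly for the yes-instances.
\end{proof}

\section{Future Research Directions}

For capacity three, the worst-case difference lies between $2^{n/3-O(1)}\Delta$ and $n^{(1/2+o(1))n}\Delta$, and we do not know its order. Our ring construction uses the capacity bound, so it leaves open what happens in metric traveling salesman games without capacities.

Theorem~\ref{thm:metric} relies on a general metric. A multiplicative bound for Euclidean instances of fixed capacity remains possible.

Finally, our examples are carefully tuned. For applications, it would be useful to know whether random Euclidean instances, such as those in the experiments of \cite{ee25}, satisfy $\|\Nuc-\HN\|_\infty=O(\Delta)$ with high probability.

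\end{document}
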